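# A κ^{3/4} barrier for accelerated stochastic gradient descent with Barzilai-Borwein step sizes and nondecreasing momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Acc-Prox-SVRG-BB and FISTA-Prox-SVRG-BB methods combine variance reduction and momentum with a step size computed once per epoch by the Barzilai-Borwein (BB) rule. We determine, up to logarithmic factors, how much acceleration survives this rule on smooth strongly convex problems with condition number $\kappa$. The worst case is taken over problems and over initial step sizes in the range that the rule itself can produce. For every epoch length, mini-batch size, damping factor and nondecreasing momentum schedule in $[0,1]$, the methods need $\Omega(\kappa^{3/4})$ inner iterations, whereas a tuned constant step size needs $O(\sqrt\kappa)$ with large batches. With Nesterov's standard momentum they need $\Omega(\kappa^{5/6})$. The hard problems have at most three variables and no sampling noise. The exponent $3/4$ is exact: FISTA-Prox-SVRG-BB attains it with full gradients or sufficiently large mini-batches. Finally, monotonicity cannot be dropped. With full gradients and least-norm subgradients, a decreasing schedule lets the same rule attain the exponent $1/2$, even on composite problems.

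**Keywords:** Barzilai-Borwein method; Accelerated proximal gradient method; Variance reduction; Lower bounds; Convex interpolation

## 1. Introduction

Regularized finite-sum problems are a standard model in signal processing, statistics and machine learning. Two techniques reduce the cost of solving them: variance reduction [2,3] and momentum [4,5]. Nitanda [6] combined both in Acc-Prox-SVRG. With a tuned constant step size and mini-batches of size about $\sqrt\kappa$, where $\kappa$ is the condition number, this method reaches accuracy $\varepsilon$ in $O(\sqrt\kappa\ln(1/\varepsilon))$ inner iterations.

To avoid tuning, Tan et al. [8] computed the step size of SVRG once per epoch by the Barzilai-Borwein (BB) formula [7]. Their guarantee, and the later one of Li et al. [9], depend at least quadratically on $\kappa$. Yang et al. [1] brought the rule to accelerated methods. They proposed Acc-Prox-SVRG-BB, for which they stated a complexity comparable to that of Prox-SVRG, and FISTA-Prox-SVRG-BB, which they tested numerically. This raises the question of whether better parameters, or a better analysis, could give these methods the accelerated rate.

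The lower bounds known to us do not answer it. For the plain BB method, Burdakov et al. [10] found a cycle on a strongly convex function. Li and Sun [11] found a quadratic orbit with factor $(\kappa-1)/(\kappa+1)$, which Yang and Yuan [12] proved to be the worst asymptotic factor on quadratics. These results involve no momentum. The negative results for stochastic momentum in [16,17] rely on sampling noise. Closest to our technique, Goujaud et al. [13] ruled out acceleration of the heavy-ball method by prescribing an orbit and fitting a function to it through convex interpolation [14]. We borrow that idea and apply it to self-similar orbits that hold the BB step size fixed.

Our contributions are the following.

(i) We prove that both methods of [1] need $\Omega(\kappa^{3/4})$ inner iterations on smooth problems. This holds for all parameters with nondecreasing momentum, when the initial step size is not tuned to the problem. The main example shows that a schedule which lengthens the steps by an average factor $\bar a$ gives a worst-case speedup of only $O(\bar a^{1/3})$.

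(ii) We prove that FISTA-Prox-SVRG-BB matches the $\kappa^{3/4}$ bound on smooth problems, up to logarithmic factors, if the batches are full or of size at least about $\kappa^{3/4}\ln^4\kappa$.

(iii) We show that, with full gradients and least-norm subgradients, a decreasing schedule of FISTA-G type [19] restores the $\sqrt\kappa$ dependence without changing the step size rule.

Section 2 states the problem and Section 3 the algorithm. Section 4 gives the lower bound. Sections 5 and 6 give the upper bounds, and Section 7 concludes.

## 2. Problem formulation and background

We study

$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\tag{1}$$

under the following assumptions.

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, that is, $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** $P$ is $\mu$-strongly convex.

**Assumption 3.** $R$ is proper, closed and convex.

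We write $w_*$ for the minimizer and $\kappa=L/\mu$. The problem is called *smooth* if $R=0$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Throughout, $\kappa$ exceeds a sufficiently large absolute constant.

We use two known facts. The first is the proximal gradient inequality [5, Lemma 2.3]. If $0<\eta\le1/L$ and $w^+=\operatorname{prox}_{\eta R}(v-\eta\nabla F(v))$, then for every $w$,

$$P(w^+)\le P(w)+\frac{\|w-v\|^2-\|w-w^+\|^2}{2\eta}.\tag{2}$$

The second is convex interpolation ([14] for finite families, [15] for arbitrary ones). Suppose that $h>0$ and that points $p_i$, vectors $g_i$ and numbers $H_i$ satisfy

$$H_i-H_j-\langle g_j,p_i-p_j\rangle\ge\frac1{2h}\|g_i-g_j\|^2\qquad\text{for all }i,j.\tag{3}$$

Then there is a convex $h$-smooth function $H$ on $\mathbb R^d$ with $H(p_i)=H_i$ and $\nabla H(p_i)=g_i$.

## 3. Algorithm

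### 3.1. Acc-Prox-SVRG with BB step size

Algorithm 1 is the method of [1]. We abbreviate $\theta=\delta/m$.

> **Algorithm 1** Acc-Prox-SVRG-BB.
>
> **Input:** epoch length $m$, batch size $b$, damping $\delta\in(0,1]$, momenta $\beta_1,\dots,\beta_{m-1}\in[0,1]$, point $\tilde w_1$, step size $\eta_1$.
>
> For $s=1,2,\dots$:
>
> 1. Set $v_1=w_1=\tilde w_s$.
> 2. For $k=1,\dots,m$, draw a uniformly random set $I_k$ of $b$ indices and set
> $$G_k=\frac1b\sum_{i\in I_k}\big(\nabla f_i(v_k)-\nabla f_i(\tilde w_s)\big)+\nabla F(\tilde w_s),\qquad w_{k+1}=\operatorname{prox}_{\eta_sR}(v_k-\eta_sG_k).$$
> If $k<m$, set $v_{k+1}=w_{k+1}+\beta_k(w_{k+1}-w_k)$.
> 3. Set $\tilde w_{s+1}=w_{m+1}$ and $d_s=\tilde w_{s+1}-\tilde w_s$. With subgradients $g'_j\in\partial P(\tilde w_j)$, set
> $$\eta_{s+1}=\theta\,\frac{\|d_s\|^2}{\langle d_s,g'_{s+1}-g'_s\rangle}.\tag{4}$$

If $d_s=0$, formula (4) is undefined and we keep the previous step size. We call the points $\tilde w_s$ *snapshots*.

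The analysis and experiments for Acc-Prox-SVRG-BB in [1] use a constant $\beta_k$. FISTA-Prox-SVRG-BB is the choice

$$\beta_k=\frac{t_k-1}{t_{k+1}},\qquad t_1=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2.\tag{5}$$

Both schedules are nondecreasing.

### 3.2. Momentum gain

Define

$$a_1=1,\quad a_{k+1}=1+\beta_ka_k,\qquad \tau_k=\sum_{j\le k}a_j,\qquad\tau=\tau_m,\qquad\bar a=\tau/m.$$

Under a constant gradient, step $k$ is $a_k$ times as long as a gradient step. We therefore call $\bar a$ the *momentum gain*. Always $1\le a_k\le k$, so $1\le\bar a\le m$. If $\beta_k$ is nondecreasing, then by induction so is $a_k$.

### 3.3. Complexity measure

On a smooth problem, (4) produces step sizes in $[\theta/L,\theta/\mu]$. Fix $n,b,m,\delta$ and the momenta, where the method's parameters may depend on $n$, $\kappa$ and $\varepsilon$. Let $N(\varepsilon)$ be the least number $mS$ of inner iterations such that

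$$\mathbb E\|\tilde w_{S+1}-w_*\|\le\varepsilon\|\tilde w_1-w_*\|$$

for all smooth problems with $L/\mu=\kappa$, all $\tilde w_1$ and all $\eta_1\in[\theta/L,\theta/\mu]$. If no such $S$ exists, $N(\varepsilon)=\infty$.

A tuned initial step has to be excluded in some such way. With $\eta_1=1/L$ and $b=n$, one long epoch is Nesterov's method and the BB rule is never used.

## 4. Lower bound analysis

All our examples are orbits on which the BB rule returns the same step size forever.

**Definition 1.** Let $F$ be $\mu$-strongly convex and $L$-smooth, with $L/\mu=\kappa$ and $\mu\le\theta\le L$. Run the epochs of Algorithm 1 on $F$ with exact gradients and step size $1$, starting from $\tilde w_1\ne w_*$. The snapshots form a *locked orbit with ratio $\rho$* if, for all $s\ge1$,

$$\langle d_s,\nabla F(\tilde w_{s+1})-\nabla F(\tilde w_s)\rangle=\theta\|d_s\|^2,\qquad\|\tilde w_{s+1}-w_*\|\ge\tfrac12\rho^s\|\tilde w_1-w_*\|.$$

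Take $f_1=\dots=f_n=F$ and $\eta_1=1$. Then Algorithm 1 follows the locked orbit for every $n$ and $b$. Any other prescribed $\eta_1$ is handled by replacing $F$ with $F/\eta_1$.

The next three lemmas treat three ranges of the parameters. All proofs are in Appendix A. The first lemma shows that the BB step must be heavily damped.

**Lemma 1.** *Let $\theta\ge7/\kappa$. There is a locked orbit in $\mathbb R^2$ with ratio $1$ if $m\ge2$, and with ratio $(\kappa-1)/(\kappa+1)$ if $m=1$.*

The second lemma is our main construction.

**Lemma 2.** *There is an absolute constant $c_0\in(0,10^{-3}]$ with the following property. If $\theta\le7/\kappa$, the momenta are nondecreasing and $m\bar a^{1/3}\le c_0\kappa$, then there is a locked orbit in dimension at most three with ratio*

$$\rho=1-Cm\bar a^{1/3}/\kappa\ \ge\ 1/2.$$

The idea is as follows. One slow coordinate has small curvature, of order $z$. Two other coordinates take turns running into a wall of curvature $h\approx\kappa z$ just as an epoch ends. Because of momentum, the gradient in the wall is about $\sqrt h\,\bar a$ times the force that drove the coordinate there. The slow coordinate can drive such a collision in every epoch without violating convexity. The BB rule then measures a curvature of order $z\sqrt h\,\bar a$ instead of $z$. Equating this with $1/\kappa$ gives $z\approx\bar a^{-2/3}/\kappa$, so the progress per iteration is $z\bar a\approx\bar a^{1/3}/\kappa$.

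The third lemma limits what a long epoch can achieve.

**Lemma 3.** *If $\theta\le7/\kappa$ and $\bar a\le c_0\kappa$, then there is a locked orbit in dimension at most two with ratio $1/\kappa$, however large $m$ is.*

**Theorem 1.** *Let $n$, $b$, $m$ and $\delta\in(0,1]$ be arbitrary, let $0\le\beta_1\le\dots\le\beta_{m-1}\le1$, and let $0<\varepsilon\le1/4$. Put $\Lambda=\max\{1,\ln(1/\varepsilon)/\ln\kappa\}$.*

*(a) If $m\bar a^{1/3}\le c_0\kappa$, then $N(\varepsilon)\ge c\,\kappa\,\bar a^{-1/3}\ln(1/\varepsilon)$.*

*(b) If $\bar a\le c_0\kappa$, then $N(\varepsilon)\ge c\,\Lambda\max\{m,\ \kappa\,\bar a^{-1/3}\}$.*

*(c) In every case,*

$$N(\varepsilon)\ge c\min\{\kappa,\ \kappa^{3/4}\Lambda\}\ge c\,\kappa^{3/4}.\tag{6}$$

A constant momentum $\beta<1$ has $\bar a\le1/(1-\beta)$. For Nesterov's value $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, part (b) therefore gives $N(\varepsilon)\ge c\kappa^{5/6}\Lambda$ for all $m$, $b$ and $\delta$.

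An epoch costs at least $mb$ component gradients, so the total cost is $\Omega(b\kappa^{3/4})$. For fixed $\varepsilon$ and $\sqrt\kappa\le b\le n\le\kappa$, this is $\Omega(\kappa^{5/4})$. The bound stated in [1, Eq. (25)] is $O(\kappa)$ in that range. It therefore cannot hold in general as a worst-case count of component gradients. Its derivation charges $n+2m$ gradients per epoch, without the factor $b$.

## 5. FISTA-Prox-SVRG-BB attains the lower bound

We now show that the exponent in (6) cannot be raised. Write $e_s=F(\tilde w_s)-F(w_*)$.

**Theorem 2.** *Consider a smooth problem under Assumptions 1 and 2. Use the momenta (5), $m=\lceil64\kappa^{3/4}\rceil$, $\delta=m/(4\kappa)$ and any $\eta_1\in[\theta/L,\theta/\mu]$.*

*(a) If $b=n$, then $e_{s+1}\le\kappa2^{-s}e_1$. Hence $N(\varepsilon)=O(\kappa^{3/4}\ln(\kappa/\varepsilon))$.*

*(b) If $b\ge Cm\ln^4\kappa$ for a sufficiently large absolute constant $C$, then*

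$$\mathbb E\,e_{s+1}\le3\Big(1-\frac1{4\ln\kappa}\Big)^se_1.$$

*Hence $N(\varepsilon)=O(\kappa^{3/4}\ln\kappa\,\ln(\kappa/\varepsilon))$.*

The proof tracks the ratio $e_s/\eta_s$. An epoch that fails to reduce the error must enlarge the next step size.

## 6. Decreasing momentum

The orbit in Lemma 2 needs the iterate to be moving fast when the epoch ends. This suggests slowing down before each snapshot. We set

$$q_k=4+\frac{m-k}2+\sum_{j=1}^{m-k}\frac1j,\qquad\beta_k=\frac{q_{k+1}-1}{q_k}.\tag{7}$$

Since $1-\beta_k=\big(\frac32+\frac1{m-k}\big)/q_k$, these momenta lie in $(0,1)$ and decrease.

Schedules of this kind come from OGM-G of Kim and Fessler [18] and FISTA-G of Lee et al. [19]. The next lemma is essentially the FISTA-G estimate, with explicit coefficients. We include a proof because we need the decrease within the epoch on the right-hand side.

**Lemma 4.** *Under Assumptions 1–3, an epoch with $b=n$, $m\ge2$, $\eta\le1/L$ and the momenta (7) satisfies*

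$$\min_{g\in\partial P(w_{m+1})}\|g\|^2\le\frac C{\eta m^2}\big(P(w_1)-P(w_{m+1})\big).$$

**Theorem 3.** *Let Assumptions 1–3 hold, let $\partial P(\tilde w_1)\neq\emptyset$, and let each $g'_s$ be the subgradient of least norm. Use $b=n$, the momenta (7), $m=\lceil C\sqrt\kappa\rceil$ with a sufficiently large absolute constant $C$, $\delta=m/\kappa$ and any $\eta_1\in(0,1/L]$. Then*

$$\|g'_{s+1}\|^2\le\frac{2^{-s}}{\eta_1L}\|g'_1\|^2.$$

*In particular, on smooth problems $N(\varepsilon)=O(\sqrt\kappa\ln(\kappa/\varepsilon))$.*

Table 1 collects the results.

**Table 1.** Inner iterations on smooth problems for a fixed accuracy, omitting factors of $\ln\kappa$.

| Step size | Momentum | Batch size | Iterations | Source |
|---|---|---|---|---|
| Tuned constant | Tuned constant | $b\ge\sqrt\kappa$ | $O(\kappa^{1/2})$ | [6] |
| BB | Nesterov's value | Any | $\Omega(\kappa^{5/6})$ | Theorem 1 |
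| BB | Any nondecreasing | Any | $\Omega(\kappa^{3/4})$ | Theorem 1 |
| BB | FISTA (5) | $b=n$ or $b\gtrsim\kappa^{3/4}$ | $O(\kappa^{3/4})$ | Theorem 2 |
| BB | Decreasing (7) | $b=n$ | $O(\kappa^{1/2})$ | Theorem 3 |

## 7. Conclusion

With nondecreasing momentum and an untuned initial step size, the best worst-case iteration complexity of Algorithm 1 on smooth problems is $\kappa^{3/4}$, up to logarithmic factors. The loss relative to $\sqrt\kappa$ occurs without noise and without a regularizer. It comes from measuring curvature at a point that the iterate reaches at full speed, and in the full-gradient case a decreasing schedule removes it.

Three points remain open. We have not shown that the bound $\kappa\bar a^{-1/3}$ is attained for each intermediate gain. For $\bar a>c_0\kappa$ we prove only that one epoch already costs $\Omega(\kappa)$ iterations. We have also not extended Theorem 3 to mini-batches.

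## Appendix A

### A1. Proof of lemmas

Within an epoch, put $u_1=0$, $u_{k+1}=w_{k+1}-w_k$, $v_{m+1}=w_{m+1}$ and $\beta_0=0$. Symbols introduced inside a proof are local to it.

In Lemmas 1–3 the step size is $1$. We call $\varphi_k=w_{k+1}-v_k$ the *force* at step $k$, so that $u_{k+1}=\beta_{k-1}u_k+\varphi_k$. Let $\pi_{ij}=\beta_i\cdots\beta_{j-1}$, with $\pi_{ii}=1$, and let $r_i=\sum_{j=i}^m\pi_{ij}$. Then $a_k=\sum_{i\le k}\pi_{ik}$ and

$$u_{k+1}=\sum_{i\le k}\pi_{ik}\varphi_i,\qquad w_{m+1}=w_1+\sum_{i=1}^mr_i\varphi_i,\qquad\sum_{i=1}^mr_i=\tau,\qquad r_i\le m-i+1.\tag{A.1}$$

More generally, $w_k-w_1$ and $v_k-w_1$ are linear combinations of $\varphi_1,\dots,\varphi_{k-1}$ in which $\varphi_i$ has a weight in $[0,r_i]$. Also, $v_{k+1}-v_k=\varphi_k+\beta_ku_{k+1}$ for $k<m$. Thus, in one dimension, $w_k$ and $v_k$ are monotone as long as the forces keep one sign.

Let $p(\lambda)$ be the output of one epoch on $\lambda x^2/2$ started at $1$. Suppose that $0<\lambda\tau\le1/2$. By induction, $v_k\in[1-\lambda\tau,1]$ and $\varphi_k\in[-\lambda,-\lambda/2]$. Therefore

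$$1=v_1>\dots>v_{m+1}=p(\lambda)\ge1-\lambda\tau,\qquad v_k-v_{k+1}\ge\lambda a_{k+1}/2\quad(k<m).\tag{A.2}$$

**Proof of Lemma 1.** For $m=1$ we use a two-eigenvalue orbit, as in [11]. Take a diagonal quadratic with eigenvalues $2/(\kappa+1)$ and $2\kappa/(\kappa+1)$. Both coordinates shrink in absolute value by $(\kappa-1)/(\kappa+1)$. The secant curvature $\langle d_s,\nabla F(\tilde w_{s+1})-\nabla F(\tilde w_s)\rangle/\|d_s\|^2$ is therefore a fixed weighted mean of the eigenvalues. A suitable starting point makes it equal to $\theta$.

Let $m\ge2$. We first find an increasing function $\psi_1$, with $\psi_1(0)=0$ and slopes in $[1/14,7]$, such that an epoch with gradient $\psi_1$ maps $1$ to a point that is at least $1$. Note that if $w_k$ and $w_{k+1}$ have opposite signs, then $v_{k+1}$ has the sign of $w_{k+1}$ and $|v_{k+1}|\ge|w_{k+1}|$.

For even $m$, take $\psi_1(x)=2x$. Then $w_{k+1}=-v_k$, so the signs alternate and $w_{m+1}\ge1$.

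For odd $m$, take $\psi_1$ continuous with $\psi_1(1)=7/(8+8\beta_1)$. Give it slope $1/14$ on $[1/8,1]$ and slope $7$ outside $[0,1]$, and make it linear on $[0,1/8]$. Then $\psi_1(1/8)\in[3/8,13/16]$, so all slopes lie in $[1/14,7]$. We get $w_2>0$, $v_2=1/8$ and $w_3\le-1/4$. Moreover, $x-\psi_1(x)$ is at least $3/2$ for $x\le-1/4$ and at most $-2$ for $x\ge3/2$. The signs alternate from then on, and $w_{m+1}\ge3/2$.

The gradient $\psi_0(x)=x$ maps $1$ to $0$. By continuity, some convex combination $\psi$ of $\psi_0$ and $\psi_1$ maps $1$ to $1$. Take $F(x,y)=\int_0^x\psi+\theta y^2/2$ and start at $(1,1)$. The curvatures lie in $[7/\kappa,7]$. Every snapshot has $x=1$, so $d_s$ lies along the $y$-axis, where the curvature is $\theta$. The orbit is locked with ratio $1$. □

**Proof of Lemma 2.** Let $A\ge8$ be a large absolute constant, and set

$$z=\frac{A}{\kappa\,\bar a^{2/3}},\qquad h=\frac{\kappa z}2,\qquad T=z\tau=\frac{Am\bar a^{1/3}}\kappa\le Ac_0.$$

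We choose $A$ first and $c_0$ afterwards, so $T$ is as small as we wish. The constants in Steps 1–5 depend on neither choice.

If $\theta\le14z$, then by (A.2) the function $\theta x^2/2$ gives a locked orbit with ratio $1-14T$. So assume $14z<\theta\le7/\kappa$. Then $h<1/4$ and $\bar a^{2/3}=A/(2h)>2A$. Since $h\bar a=A\bar a^{1/3}/2$, we obtain

$$z\le h\le\tfrac14,\qquad\sqrt h\,\bar a\ge h\bar a\ge A,\qquad a_k\le m=\tau/\bar a\le\tau/32.\tag{A.3}$$

Define a potential with a wall at the origin, and a depth $\zeta$, by

$$U(y)=\begin{cases}zy^2/2,&y\le0,\\ hy^2/2,&y\ge0,\end{cases}\qquad\zeta=\frac{\bar a}{6\sqrt h}.$$

By (A.3), $\zeta\le\tau$ and $h\zeta\ge1$. We first study scalar epochs with an external *drive* $\omega_k$:

$$w_{k+1}=v_k-U'(v_k)+\omega_k.\tag{A.4}$$

*Step 1: bounds on driven epochs.* Suppose that $|\omega_k|\le100$, $\sum_{k<m}|\omega_{k+1}-\omega_k|\le200$ and $-3\tau\le w_1\le\zeta$. We claim that throughout the epoch

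$$|w_k|,|v_k|\le C\tau,\qquad z|v_k|\le1,\qquad|v_{k+1}-v_k|\le C(a_k+\bar a).\tag{A.5}$$

Assume inductively that $z|v_i|\le1$ for $i\le k$, where $k\le m$. Then $\varphi_i\le101$, and so $u_{i+1}\le101a_i$ for $i\le k$.

Consider a maximal run of consecutive indices $i\le k$ with $v_i>0$, beginning at $j$. Put

$$E_i=\big((v_i-w_i)^2+h(w_i-\omega_i/h)^2\big)^{1/2}.$$

Within the run, (A.4) is a gradient step on $\frac h2(y-\omega_i/h)^2$. Inequality (2) with $w=w_i$ gives $u_{i+1}^2+h(w_{i+1}-\omega_i/h)^2\le E_i^2$. Hence, within the run,

$$|u_{i+1}|\le E_i,\qquad E_{i+1}\le E_i+|\omega_{i+1}-\omega_i|/\sqrt h.$$

If $j=1$, then $E_j\le\sqrt h\,\zeta+100/\sqrt h$. If $j>1$, then $v_{j-1}\le0$ gives $w_j\le100$, and so

$$-100\le-w_j<v_j-w_j\le101a_{j-1}.$$

In that case $E_j\le202a_{j-1}+100/\sqrt h$. Now $1/\sqrt h\le\bar a$ and $a_i$ is nondecreasing. So, for an absolute constant $C_1\ge101$,

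$$|u_{i+1}|\le C_1(a_i+\bar a)$$

whenever $v_i>0$. When $v_i\le0$, we have $|u_{i+1}|\le\beta_{i-1}|u_i|+101$. This preserves the same bound, because $a_i=1+\beta_{i-1}a_{i-1}$.

Summing gives $|w_{k+1}|,|v_{k+1}|\le(3+4C_1)\tau$, which closes the induction when $T$ is small. Finally, $|v_{k+1}-v_k|\le2|u_{k+1}|+|u_k|$. This proves (A.5).

*Step 2: an epoch that ends in the wall.* We show that the drive $\omega_k\equiv1$ maps $-Y$ to $\zeta$ for some $Y\in[\tau/2,3\tau]$.

First replace $U'(y)$ by $zy$. In this linear recursion started at $-Y$, the numbers $1/z-v_k$ are $1/z+Y$ times the iterates in (A.2) with $\lambda=z$. So the forces are positive and the iterates increase. For $Y=3\tau$ the output is at most $\tau-3\tau(1-T)<0$. The true recursion then coincides with the linear one, and its output is below $\zeta$.

Let $\ell=\lfloor1/(2\sqrt h)\rfloor$ and $j=m-\ell+1$. Then $1/(4\sqrt h)\le\ell\le\bar a/2$ and $h\ell^2\le1/4$. In the linear recursion, $w_j$ is positive for $Y=0$ and negative for $Y=3\tau$. Choose $Y_0\in(0,3\tau)$ with $w_j=0$. For $k<j$ we then have $v_k<0$, so the two recursions agree and $\varphi_k\ge1$. Thus

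$$Y_0\ge\tau_{j-1}\ge\tau-\ell m\ge\tau/2.$$

Start at $-Y_0$, and let $D$ be the output obtained by omitting $U'$ in the last $\ell$ steps. All forces are then at least $1$, so $D\ge a_j+\dots+a_m\ge\ell\bar a$. The corresponding points $v_j,\dots,v_{m+1}$ lie in $[0,D]$.

Let $M=\max_{j\le k\le m}|v_k|$ in the true recursion. By (A.1), the omitted terms move each of these points by at most $\ell^2hM\le M/4$. Hence $M\le4D/3$, and the true output is at least $2D/3\ge\zeta$. The intermediate value theorem gives the required $Y\in[Y_0,3\tau]$.

*Step 3: an epoch that returns.* Let $\rho=p(2z)\in[1-2T,1)$. For $\lambda\in[0,96]$, let $\Omega_\lambda$ be the continuous function that equals

- $1$ on $[0,1/8]$,
- $\rho^2-\lambda$ on $[1/4,7/8]$,
- $\rho^2$ on $[15/16,1]$,

and is linear in between. The drive $\omega_k=\Omega_\lambda(\tau_k/\tau)$ meets the conditions of Step 1, with $\omega_1=1$ and $\omega_m=\rho^2$. We show that it maps $\zeta$ to $-\rho^2Y$ for some $\lambda$.

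Let $\lambda=0$ and $V_k(y)=U(y)-\omega_ky$. By (2),

$$V_k(w_{k+1})+u_{k+1}^2/2\le V_k(w_k)+u_k^2/2.$$

The drive has total variation $1-\rho^2\le4T$. Summing over $k$, and using (A.5) and $\bar a^2\le\tau$, we get for small $T$

$$-\rho^2w_{m+1}\le V_m(w_{m+1})\le U(\zeta)+CT\tau=\bar a^2/72+CT\tau\le\tau/4\le\rho^4Y.$$

So $w_{m+1}\ge-\rho^2Y$.

For $\lambda=96$ we need the total weight of the middle window. Put $\tau'_k=\sum_{i>k}r_i$. Splitting the sum $\tau=\sum_{i\le j}\pi_{ij}$ at an index $k<m$ gives

$$\tau=\tau_k+\tau'_k+a_k\beta_kr_{k+1}.$$

The inequalities $a_{i+1}\le1+a_i$ and $r_i\le1+r_{i+1}$ give, by telescoping squares, $a_k^2\le2\tau_k$ and $r_{k+1}^2\le2\tau'_k$. Therefore

$$(\sqrt\tau-\sqrt{\tau_k})^2\le\tau'_k\le\tau-\tau_k.$$

The last $k$ with $\tau_k<\tau/4$ thus has $\tau'_k\ge\tau/4$. The last $k$ with $\tau_k\le7\tau/8$ has $\tau'_k\le\tau/8+m\le3\tau/16$. So the weights $r_k$ with $\tau_k/\tau\in[1/4,7/8]$ sum to at least $\tau/16$. Since $\varphi_k\le\omega_k+1$, (A.1) gives

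$$w_{m+1}\le\zeta+2\tau-96\tau/16\le-3\tau\le-\rho^2Y.$$

By continuity, the required $\lambda$ exists.

*Step 4: realizing the drive by a convex function.* Let $x_1,\dots,x_m$ be the points $v_1,\dots,v_m$ in (A.2) for curvature $2z$. Let $(y_i,\omega_i)$, $1\le i\le2m$, list the points $v_1,\dots,v_m$ and the drives of Step 2, followed by those of Step 3. Extend these to all $i\in\mathbb Z$, and define a shifted copy, by

$$x_{i+m}=\rho x_i,\qquad(y_{i+2m},\omega_{i+2m})=\rho^2(y_i,\omega_i),\qquad(\hat y_i,\hat\omega_i)=\rho^{-1}(y_{i+m},\omega_{i+m}).$$

The sequence $x_i$ is strictly decreasing. Since $U'$ is positively homogeneous, both copies describe consecutive epochs of (A.4). We claim that, whenever $\omega_{k+1}\ne\omega_k$,

$$|\omega_{k+1}-\omega_k|\le\frac CT|x_{k+1}-x_k|,\qquad|y_k-y_i|\le\frac Cz|x_k-x_i|\quad\text{for all }i.\tag{A.6}$$

By scaling, the same bounds then hold for the shifted copy.

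The drive does not change during the epoch of Step 2, nor between epochs. By scaling we may therefore take $k=m+l$, with $1\le l<m$, $\tau_{l+1}>\tau/8$ and $\tau_l<15\tau/16$. By (A.2),

$$x_{m+j}-x_{m+j+1}\ge za_{j+1}/2\qquad(1\le j<m).\tag{A.7}$$

Since $|\omega_{k+1}-\omega_k|\le Ca_{l+1}/\tau$, the first bound in (A.6) follows.

For the second, let $J=\{m+j:1\le j\le m,\ \tau_j\ge\tau/16\}$. This is an interval, and it contains $k$ by (A.3). For $m+j\in J$ we have $a_j\ge\tau_j/j\ge\bar a/16$. So (A.5) and (A.7) give the bound for $i\in J$.

If $i\notin J$, summing (A.7) and using (A.3) gives $|x_k-x_i|\ge T/64$. As $x_k\le1$, it follows that $T(1+x_i)\le C|x_k-x_i|$. By (A.5) and scaling, $|y_i|\le C\tau x_i$ for all $i$. Hence

$$|y_k-y_i|\le C\tau(1+x_i)\le C|x_k-x_i|/z,$$

which proves (A.6).

For an amplitude $\gamma\ge0$, put $\mathbf y_i=\gamma(y_i,\hat y_i)$ and $\boldsymbol\omega_i=\gamma(\omega_i,\hat\omega_i)$. Define

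$$p_i=(x_i,\mathbf y_i),\qquad g_i=(zx_i,-\boldsymbol\omega_i),\qquad H_i=\frac z2x_i^2-\langle\boldsymbol\omega_i,\mathbf y_i\rangle+\chi_i,$$

where $\chi_0=0$ and $\chi_{i+1}-\chi_i=\langle\boldsymbol\omega_{i+1}-\boldsymbol\omega_i,\mathbf y_i\rangle$. Direct substitution gives

$$H_i-H_j-\langle g_j,p_i-p_j\rangle=\frac z2(x_i-x_j)^2+\operatorname{sgn}(i-j)\sum_{k=\min(i,j)}^{\max(i,j)-1}\langle\boldsymbol\omega_{k+1}-\boldsymbol\omega_k,\mathbf y_k-\mathbf y_i\rangle.$$

Apply (A.6) to each of the two coordinates. Since $x_k$ is monotone, the sum is at most $C\gamma^2(x_i-x_j)^2/(zT)$ in absolute value. Fix $\gamma_0^2=c_1z^2T$ with a small absolute constant $c_1$. For $\gamma\le\gamma_0$, the right-hand side is then at least $z(x_i-x_j)^2/4$. On the other hand,

$$\frac{\|g_i-g_j\|^2}{2h}\le\frac{z^2+C\gamma^2/T^2}{2h}(x_i-x_j)^2\le\frac{Cz}{h\tau}(x_i-x_j)^2.$$

By (A.3), $h\tau\ge A$. So (3) holds when $A$ is large.

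Let $H$ be the resulting convex $h$-smooth function on $\mathbb R^3$, and put

$$F(x,y,\hat y)=\frac z2x^2+U(y)+U(\hat y)+H(x,y,\hat y).$$

This function is $z$-strongly convex and $2h$-smooth, and $2h=\kappa z$. Moreover,

$$\nabla F(p_i)=\big(2zx_i,\ \gamma(U'(y_i)-\omega_i),\ \gamma(U'(\hat y_i)-\hat\omega_i)\big).\tag{A.8}$$

The epochs started at $p_1$ with step size $1$ therefore evaluate the gradient exactly at $p_1,p_2,\dots$. Both $p_i$ and $\nabla F(p_i)$ tend to $0$, so $w_*=0$.

*Step 5: locking the step size.* The first two snapshots are

$$\tilde w_1=(1,-\gamma Y,\gamma\zeta/\rho),\qquad\tilde w_2=(\rho,\gamma\zeta,-\gamma\rho Y).$$

Each epoch multiplies the snapshot by $\rho$ and swaps its last two coordinates. It does the same to the gradient at the snapshot. Hence $\|\tilde w_{s+1}\|=\rho^s\|\tilde w_1\|$, and the secant curvature has the same value $Q(\gamma)$ in every epoch. By (A.8), $Q$ is continuous in $\gamma$ and $Q(0)=2z<\theta$.

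At $\gamma=\gamma_0$ we have $\|d_1\|^2\le4T^2+C\gamma_0^2\tau^2\le CT^2$. Consider the three coordinates of $\langle d_1,\nabla F(\tilde w_2)-\nabla F(\tilde w_1)\rangle$. The first contributes a positive amount. So does the third, because $h\zeta\ge1$. The second contributes

$$\gamma_0^2(Y+\zeta)(h\zeta+zY)\ge\gamma_0^2\,\tau\sqrt h\,\bar a/12.$$

Consequently

$$Q(\gamma_0)\ge cz\sqrt h\,\bar a=\frac{cA^{3/2}}{\sqrt2\,\kappa}\ge\frac7\kappa\ge\theta$$

when $A$ is large. Some $\gamma\in(0,\gamma_0]$ therefore has $Q(\gamma)=\theta$. The corresponding orbit is locked with ratio $\rho\ge1-2T$.

In both cases we have a locked orbit with ratio $1-14T$, and this is at least $1/2$ when $c_0$ is small. □

**Proof of Lemma 3.** If $|p(\theta)|\ge1/\kappa$, take $F=\theta x^2/2$. Assume the contrary, and put $z=5\theta/\kappa$. Since $\theta\tau=\delta\bar a\le c_0\kappa$, we have $z\tau\le1/200$. By continuity, $p(\theta_1)=1/\kappa$ for some $\theta_1\in(0,\theta)$. By (A.2), $\theta_1\tau>1/2$, so $\theta_1>z$.

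Let $\chi(t)=\min\{1,\max\{0,t\}\}$. For $q\in\{2,4\}$ and $\sigma=\pm1/\kappa$, define

$$\psi(x)=zx+4\theta\sum_{l\in\mathbb Z}\sigma^l\chi(\sigma^{-l}x-q+1).$$

The $l$-th summand vanishes at $0$, has slope $1$ on $\sigma^l[q-1,q]$, and has slope $0$ elsewhere. These intervals are disjoint. So the slopes of $\psi$ lie in $[z,5\theta]=[z,\kappa z]$. Also $\psi(\sigma x)=\sigma\psi(x)$ and $\psi(q)\ge\theta q$.

On $[-\kappa,q]$ the terms with $l<0$ vanish. Those with $l>0$ contribute at most $4\theta/(\kappa-1)\le z$ in absolute value. With $h=z+4\theta$ and $\xi=\psi(q-1)\in[0,4z]$, this gives

$$|\psi(x)|\le z(1+|x|)\ \text{ on }[-\kappa,q-1],\qquad\psi(x)=h(x-q+1)+\xi\ \text{ on }[q-1,q].\tag{A.9}$$

We now estimate the output of an epoch with gradient $\psi$ started at $q$. Let $\bar v_k$ be the points $v_k$ of an epoch on $hx^2/2$ started at $1$. Let $j_0$ be the first index with $\bar v_{j_0}<0$, and let $j$ be the first index with $v_j<q-1$. Either is set to $m+1$ if no such index exists. Put

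$$D=\sum_{k<j_0}r_kh\bar v_k\in[0,5c_0\kappa].$$

This number depends on neither $q$ nor $\sigma$.

For $k\le j$ we have $h(v_k-q+1)+\xi=(h+\xi)\bar v_k$. Hence $j\le j_0$, and $|\psi(v_k)-h\bar v_k|\le\xi$ for $k<j$. Also $0\le h\bar v_k\le h\bar v_j\le\xi$ for $j\le k<j_0$. Let $\hat v_k$, $k\ge j$, be the points obtained by setting the forces to zero from step $j$ on. They are nonincreasing, and by (A.1),

$$|\hat v_{m+1}-(q-D)|\le\xi\tau\le0.02.\tag{A.10}$$

Put $M_k=4+\max\{0,-\hat v_k\}$. This sequence is nondecreasing and at most $\kappa/2$. We claim that

$$|v_k-\hat v_k|\le M_k/100\qquad(j\le k\le m+1).\tag{A.11}$$

This is trivial if $j=m+1$. Otherwise we prove it by induction, together with $v_k\in[-\kappa,q-1]$. Both statements hold at $k=j$. If they hold before $k$, then by (A.9) the forces at steps $j,\dots,k-1$ are at most $2zM_k$ in absolute value. This gives (A.11), and hence $v_k\ge-2M_k\ge-\kappa$. If all earlier $v_i$ are nonnegative, then $v_k\le v_j<q-1$. If some earlier $v_i$ is negative, then (A.11) gives $\hat v_k\le\hat v_i<0.04$, and so $v_k\le0.08$. This completes the induction.

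Choose $q\in\{2,4\}$ with $|q-D|\ge1$, and give $\sigma$ the sign of $q-D$. By (A.10) and (A.11), the output has that sign and absolute value above $1/2$. So the output divided by $\sigma q$ exceeds $1$. For the linear gradient $\theta x$, the same quotient is $p(\theta)/\sigma<1$. Hence, for some convex combination $\psi_*$ of $\psi$ and $\theta x$, an epoch maps $q$ to $\sigma q$.

Since $\psi_*(\sigma x)=\sigma\psi_*(x)$, the snapshots are $\sigma^{s-1}q$. Their secant curvature is $\psi_*(q)/q\ge\theta$. Finally, take $F(x,y)=\int_0^x\psi_*+\theta_1y^2/2$, whose curvatures lie in $[z,\kappa z]$. Both coordinates shrink in absolute value by $1/\kappa$ per epoch. The secant curvature is a fixed weighted mean of $\psi_*(q)/q\ge\theta$ and $\theta_1<\theta$. A suitable initial value of $y$ makes it equal to $\theta$. □

**Proof of Lemma 4.** Translate so that $w_{m+1}=0$ and $P(w_{m+1})=0$. Put $A_m=1$, $A_{k-1}=(1-1/q_k)A_k$ and $B_k=A_k/q_k$. Then $B_{k+1}\beta_k=B_k$.

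Apply (2) at step $k$ with $w=(1-1/q_k)w_k$. By convexity, $P(w)\le(1-1/q_k)P(w_k)$. Multiplying by $2\eta A_k$ and summing gives

$$2\eta A_0P(w_1)\ge\sum_{k=1}^mA_k\big(\|w_k/q_k+u_{k+1}\|^2-\|w_k/q_k+\beta_{k-1}u_k\|^2\big).$$

Since $u_1=w_{m+1}=0$, the cross terms sum to $-2\sum_kB_k\|u_{k+1}\|^2$. The right-hand side therefore equals

$$\frac12\|u_{m+1}\|^2+\sum_{k=1}^{m-1}\frac{A_k}{q_k^2}\big(q_k^2-2q_k-q_{k+1}^2+q_{k+1}\big)\|u_{k+1}\|^2.$$

With $j=m-k$, the expression in parentheses is $(2q_{k+1}-1)/j+1/j^2-3/4$. It is positive because $2q_{k+1}-1\ge j$. The term with $k=m-1$ equals $\frac{29}{48}\|\beta_{m-1}u_m\|^2$. As $w_{m+1}-v_m=u_{m+1}-\beta_{m-1}u_m$, we obtain

$$\|w_{m+1}-v_m\|^2\le8\eta A_0P(w_1).$$

The vector $(v_m-w_{m+1})/\eta-\nabla F(v_m)+\nabla F(w_{m+1})$ belongs to $\partial P(w_{m+1})$. Its norm is at most $\|v_m-w_{m+1}\|/\eta$, because $I-\eta\nabla F$ is nonexpansive.

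Finally, $1/q_{m-j}\ge2/j-C(1+\ln j)/j^2$ for $j\ge1$. Hence $A_0\le\exp(-\sum_k1/q_k)\le C/m^2$. □

### A2. Proof of Theorem 1

Since $\varepsilon\le1/4$, a locked orbit with ratio $\rho<1$ gives

$$N(\varepsilon)\ge\frac{m\ln(1/(2\varepsilon))}{\ln(1/\rho)}\ge\frac{m\ln(1/\varepsilon)}{2\ln(1/\rho)}.$$

A locked orbit with ratio $1$ gives $N(\varepsilon)=\infty$. In all cases $N(\varepsilon)\ge m$.

Part (a) now follows from Lemmas 1 and 2.

Under the hypothesis of (b), Lemmas 1 and 3 give $N(\varepsilon)\ge cm\Lambda$. If $m\ge c_0\kappa\bar a^{-1/3}$, this proves (b). Otherwise (a) applies and proves (b).

For (c), note that

$$\max\{m,\kappa\bar a^{-1/3}\}\ge\max\{\bar a,\kappa\bar a^{-1/3}\}\ge\kappa^{3/4}.$$

So (b) gives (c) when $\bar a\le c_0\kappa$. Otherwise $N(\varepsilon)\ge m\ge\bar a>c_0\kappa$. □

### A3. Proof of Theorem 2

Here $\theta=1/(4\kappa)$, so all step sizes lie in $[1/(4\kappa L),1/(4L)]$. Condition on the start of an epoch. Let $x$ and $x^+$ be its input and output, and let $\eta$ and $\eta^+$ be its step size and the next one. Put

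$$d=x^+-x,\qquad e(w)=F(w)-F(w_*),\qquad e=e(x),\qquad e^+=e(x^+),$$

$$\xi_k=G_k-\nabla F(v_k),\qquad\Gamma=\eta t_m^2\ge\eta m^2/4,\qquad\nu=\alpha m\eta L.$$

Here $\alpha=\frac{n-b}{b(n-1)}\le1/b$, and $\alpha=0$ if $b=n$. In both parts of the theorem, $\nu\le\alpha m\le1/24$.

*Step 1: the noise.* Smoothness and convexity give, for every $w$,

$$F(w_{k+1})\le F(w)+\langle\nabla F(v_k),w_{k+1}-w\rangle+\tfrac L2\|w_{k+1}-v_k\|^2.$$

Substitute $\nabla F(v_k)=(v_k-w_{k+1})/\eta-\xi_k$, and use $\langle\xi_k,v_k-w_{k+1}\rangle\le\eta\|\xi_k\|^2+\|v_k-w_{k+1}\|^2/(4\eta)$. This yields

$$F(w_{k+1})\le F(w)+\frac{\|w-v_k\|^2-\|w-w_{k+1}\|^2}{2\eta}+\langle\xi_k,w-v_k\rangle+\eta\|\xi_k\|^2.\tag{A.12}$$

The $\xi_k$ are martingale differences. Sampling $b$ indices without replacement multiplies the single-sample variance by $\alpha$. Together with the standard bound $\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w_*)\|^2\le2Le(w)$ from [2], this gives

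$$\mathbb E\|\xi_k\|^2\le4L\alpha\big(\mathbb Ee(v_k)+e\big).$$

By convexity, $\mathbb Ee(w_{k+1})\ge\mathbb E[e(v_k)-\eta\|\nabla F(v_k)\|^2]\ge\frac12\mathbb Ee(v_k)$. So $\mathbb E\|\xi_k\|^2\le12L\alpha E$, where $E=\max_k\mathbb Ee(w_k)$. Taking $w=w_k$ in (A.12) and summing gives $E\le e+12\nu E$. Hence

$$\mathbb Ee^+\le(1+24\nu)e\le2e,\qquad\mathbb E\|\xi_k\|^2\le24L\alpha e.\tag{A.13}$$

*Step 2: an inequality valid for all comparison points.* As in [5], put $z_1=x$ and $z_{k+1}=w_k+t_k(w_{k+1}-w_k)$. Apply (A.12) at the point $(1-1/t_k)w_k+w/t_k$ and multiply by $2\eta t_k^2$. Using $t_k^2-t_k=t_{k-1}^2$, with $t_0=0$, and summing, we get

$$2\eta t_k^2\big(F(w_{k+1})-F(w)\big)+\|w-z_{k+1}\|^2\le\|w-x\|^2+\sum_{i\le k}\big(2\eta t_i\langle\xi_i,w-z_i\rangle+2\eta^2t_i^2\|\xi_i\|^2\big).\tag{A.14}$$

Define

$$V=\sum_{i\le m}\eta^2t_i^2\|\xi_i\|^2,\qquad Z=\sum_{i\le m}\eta t_i\xi_i,\qquad M=\max_{k\le m}\Big|\sum_{i\le k}2\eta t_i\langle\xi_i,x-z_i\rangle\Big|.$$

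By (A.13), $\mathbb E\|Z\|^2=\mathbb EV\le24\nu\Gamma e$. Taking $w=x$ in (A.14) gives $\max_k\|x-z_k\|^2\le2\Gamma e+M+2V$.

Davis's inequality [20] states that $\mathbb E\max_k|\sum_{i\le k}X_i|\le C\,\mathbb E(\sum_iX_i^2)^{1/2}$ for martingale differences $X_i$. With the Cauchy-Schwarz inequality, it gives

$$\mathbb EM\le C(\mathbb EV)^{1/2}(2\Gamma e+\mathbb EM+2\mathbb EV)^{1/2}.$$

Therefore $\mathbb EM\le C\sqrt\nu\,\Gamma e$. Put $W=\|Z\|^2+M+2V$. Then $\mathbb EW\le C\sqrt\nu\,\Gamma e$, and (A.14) shows that on every sample path

$$2\Gamma\big(F(x^+)-F(w)\big)\le2\|w-x\|^2+W\qquad\text{for all }w.\tag{A.15}$$

*Step 3: the next step size.* Let $r=\|x^+-w_*\|$ and $D=\|d\|+\sqrt W$. Taking $w=x^++\lambda(w_*-x^+)$ in (A.15) gives $\Gamma\lambda e^+\le(D+\lambda r)^2$ for $\lambda\in[0,1]$. Choose $\lambda=D/(D+r)$, or let $\lambda\to0$ if $D=0$. We obtain $\Gamma e^+\le4D(D+r)$.

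By strong convexity, $r$ and $\|d\|$ are both at most $2K$, where $K=\sqrt{(e+e^+)/\mu}$. Thus

$$e^+\le A+B,\qquad A=\frac{16\|d\|K}\Gamma,\qquad B=\frac{24K\sqrt W+4W}\Gamma.$$

Rule (4) and smoothness give

$$\theta\|d\|\le\eta^+\|\nabla F(x^+)-\nabla F(x)\|\le2\eta^+\sqrt{L(e+e^+)}.$$

Consequently

$$\frac{\eta A}{\eta^+}\le\frac{512\kappa^{3/2}}{m^2}(e+e^+)\le\frac{e+e^+}8,\qquad\text{so}\qquad\mathbb E\frac{\eta A}{\eta^+}\le\frac e2.\tag{A.16}$$

If $b=n$, then $B=0$ and there is no randomness. So $e_s/\eta_s$ at least halves in every epoch. Since $\eta_{s+1}/\eta_1\le\kappa$, part (a) follows.

*Step 4: mini-batches.* From $\eta\ge1/(4\kappa L)$ we get $\nu/(\mu\Gamma)^2\le64\alpha m\kappa^3/m^4\le\alpha m$. By the Cauchy-Schwarz inequality,

$$\mathbb EB\le C\Big(\frac{\nu^{1/4}}{\sqrt{\mu\Gamma}}+\sqrt\nu\Big)e\le C(\alpha m)^{1/4}e.$$

Let $\gamma=1/\ln\kappa$. Any ratio of two step sizes, raised to the power $\gamma$, is at most $3$. Also $e^+\le\min\{A,e^+\}+B\le A^\gamma(e^+)^{1-\gamma}+B$. Hölder's inequality, (A.13) and (A.16) now give

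$$\mathbb E\big[e^+(\eta/\eta^+)^\gamma\big]\le\big(2^{-\gamma}(1+24\alpha m)+C(\alpha m)^{1/4}\big)e\le(1-\gamma/4)e.$$

The last step uses $2^{-\gamma}\le1-\gamma/2$ and the fact that $\alpha m$ is at most a sufficiently small multiple of $\gamma^4$. Thus $\mathbb E[e_s\eta_s^{-\gamma}]$ contracts by $1-\gamma/4$ per epoch, which proves (b).

In both parts, the bound on $N(\varepsilon)$ follows from $\frac\mu2\|w-w_*\|^2\le e(w)\le\frac L2\|w-w_*\|^2$. □

### A4. Proof of Theorem 3

Strong convexity and (4) give $0<\eta_s\le\theta/\mu=1/L$ for all $s$. Fix an epoch and write $g=g'_s$, $g^+=g'_{s+1}$, $d=d_s$, $\eta=\eta_s$ and $\eta^+=\eta_{s+1}$. By convexity, $P(w_1)-P(w)\le\|g\|\,\|w-w_1\|$ for every $w$. So Lemma 4 gives

$$\|g^+\|^2\le\frac{C\|g\|\,\|d\|}{\eta m^2}.\tag{A.17}$$

Let $D=\max_k\|w_k-w_1\|$. Summing (2) with $w=w_k$ gives

$$\|u_{k+1}\|^2\le2\eta\big(P(w_1)-P(w_{k+1})\big)\le2\eta\|g\|D.$$

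Hence $D\le m\sqrt{2\eta\|g\|D}$, and so $\|d\|\le D\le2\eta m^2\|g\|$. By (A.17), $\|g^+\|\le C\|g\|$.

Rule (4) now gives $\theta\|d\|\le\eta^+\|g^+-g\|\le C\eta^+\|g\|$. Substituting this into (A.17), we obtain

$$\frac{\|g^+\|^2}{\eta^+}\le\frac{C\kappa}{m^2}\,\frac{\|g\|^2}\eta\le\frac12\,\frac{\|g\|^2}\eta.$$

Iterating and using $\eta_{s+1}\le1/L$ proves the stated inequality. On smooth problems, the bound on $N(\varepsilon)$ follows from $\eta_1L\ge1/\kappa$ and $\mu\|w-w_*\|\le\|\nabla F(w)\|\le L\|w-w_*\|$. □
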